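\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}

\title{A spectral criterion for the universality of one-dimensional phylogenetic likelihood functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh and Matsen proved that the Kimura 2-parameter model with transition/transversion ratio $\kappa=3$ is universal: after rescaling and translation, its likelihood functions in a single branch length approximate every non-negative continuous function on $[0,\infty)$ with a finite limit.
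We determine all rate matrices with positive substitution rates that have this property, on any finite state space and with or without reversibility.
Such a matrix is universal if and only if one of its eigenvalues is twice the real part of a non-zero eigenvalue.
When this resonance occurs, neither a translation nor a change of time scale is needed.
When it does not, the rescaled and translated likelihood functions are nowhere dense.

We also prove that if the matrix is reversible and not resonant, then the number of stationary points is bounded by a constant that depends on the matrix alone, whatever the tree, the other branch lengths and the data.
Almost every general time-reversible matrix is of this kind.
In the Kimura family, $\kappa=3$ is the only universal value, and the largest possible number of stationary points has exact order $\log(1/|\kappa-3|)$ as $\kappa\to3$.
\end{abstract}

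\section{Introduction}

Maximum likelihood phylogeny programs usually update one branch length at a time.
Each update maximizes a function of one variable, the one-dimensional likelihood function, and it is natural to ask how many peaks this function can have and which shapes it can take.
The question also matters for methods that replace the function by a simple surrogate \cite{claywell}.
Since the likelihood has one factor for every site of the alignment, one might expect that long alignments on large trees can produce any shape at all.

For the full likelihood surface, multiple maxima occur already in two-state models \cite{steel,chor}, while concavity near the true parameters has been established for short branches \cite{clancy}.
In one dimension, Fukami and Tateno \cite{fukami} showed that there is at most one stationary point under the Felsenstein 1981 model.
The closest work to ours is that of Dinh and Matsen \cite{DM}, who found the opposite behavior under the Kimura 2-parameter model with $\kappa=3$.
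They proved that every polynomial in $e^{-\gamma t}$ is a rescaled and translated likelihood function of this model, and deduced that such functions are dense among the non-negative continuous functions with finite limits \cite[Theorem 6.1, Corollaries 6.2 and 6.4]{DM}.
The same conclusion holds for any family of matrices that contains this one.
A branch length is, however, optimized with the rate matrix held fixed, and we know of no earlier result that decides universality for a general fixed matrix.

In this work, we show that the answer is determined by the spectrum.
Call a rate matrix \emph{resonant} if one of its eigenvalues is twice the real part of a non-zero eigenvalue.
For a reversible matrix, this means that two non-zero eigenvalues are in the ratio $2:1$.
Our main result, Theorem~\ref{main}, is that a matrix with positive substitution rates is universal exactly when it is resonant.
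To prove sufficiency, we construct trees with prescribed frequency patterns at the root for every such matrix.
The extension of this construction beyond the Kimura model was left open in \cite[Section 7]{DM}.
For DNA, our trees are binary and represent a polynomial of degree $n$ with at most $4n+9$ edges, compared with star trees with up to $64n+1$ edges in \cite{DM}.

Without resonance, the conclusion fails in a strong sense.
For a reversible non-resonant matrix with positive rates, the number of stationary points has a bound that is independent of the number of taxa and of the number of sites (Theorem~\ref{bounded}).
This applies to the Kimura model for every positive $\kappa\ne3$, and to almost every general time-reversible matrix.
The bound equals one only for equal input models (Theorem~\ref{nonunique}).
For the Kimura model, the best bound diverges logarithmically as $\kappa$ approaches $3$ (Theorem~\ref{loglaw}).

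\section{Background and Definitions}

\subsection{Markov models of sequence evolution}

Let $\Omega$ be a set of $r\ge2$ states and $Q=(q_{ij})$ an irreducible rate matrix on $\Omega$.
We write $\pi$ for its stationary distribution (a row vector), $\one$ for the column vector of ones, and $P(t)=e^{tQ}$.
Reversibility is not assumed.
Except in Section~\ref{general}, we make the following assumption.

\begin{Assumption}\label{pos}
All substitution rates are positive: $q_{ij}>0$ for $i\neq j$.
\end{Assumption}

Let $\tau$ be a rooted tree with positive branch lengths $t_e$.
The state of the root has distribution $\pi$, and states evolve away from the root with transition matrix $P(t_e)$ on the edge $e$.
The \emph{partial likelihood vector} of a labeling of the leaves is the vector $u$ for which $u_i$ is the probability of that labeling given state $i$ at the root.
The data are $S$ labelings, one for each site.
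If their partial likelihood vectors are $u^1,\dots,u^S$, the likelihood is $\prod_s\pi u^s$.

\subsection{One-dimensional likelihood functions and universality}

As a function of the length $t$ of one edge, the likelihood has the form
\begin{equation}\label{form}
L(t)=\prod_{s=1}^S\sum_{i,j}b^s_{ij}P_{ij}(t),
\end{equation}
where each $b^s$ is a non-zero matrix with non-negative entries.
We call $L$ a \emph{likelihood function under $Q$}.
We denote by $N(Q)$ the supremum of the number of stationary points in $(0,\infty)$ over all non-constant likelihood functions under $Q$.

Let $\mathcal C$ be the space of continuous real functions on $[0,\infty)$ with a finite limit at infinity, with the supremum norm, and let $\mathcal C_+$ consist of its non-negative elements.
The following is the property established in \cite[Corollary 6.4]{DM}.

\begin{Definition}
The matrix $Q$ is \emph{universal} if the closure of
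\[
\mathcal F(Q)=\{\,t\mapsto c_2L(c_3t)-c_1 : L \text{ a likelihood function under } Q,\ c_1\in\mathbb R,\ c_2,c_3>0\,\}
\]
contains $\mathcal C_+$.
\end{Definition}

\subsection{Evolutionary models and resonance}

Let $\Lambda$ be the set of non-zero eigenvalues of $-Q$.
They have positive real parts, and they are real if $Q$ is reversible.

\begin{Definition}
The matrix $Q$ is \emph{resonant} if $2\re\lambda\in\Lambda$ for some $\lambda\in\Lambda$.
\end{Definition}

Multiplying $Q$ by a positive number does not affect resonance, universality or $N(Q)$, so we normalize the standard models as is convenient.
\begin{itemize}
\item Equal input models have $q_{ij}=\pi_j$ for $i\ne j$, and $\Lambda=\{1\}$.
They include all two-state models and the Jukes--Cantor and Felsenstein 1981 models.
\item The Kimura 2-parameter model \cite{kimura} has states $A,G,C,T$.
Its matrix $Q_\kappa$ assigns rate $\kappa/4$ to the transitions $A\leftrightarrow G$ and $C\leftrightarrow T$, and rate $1/4$ to transversions.
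Here $\Lambda=\{1,\theta\}$ with $\theta=(\kappa+1)/2$, and the functions $4P_{ij}(t)$ are
\begin{equation}\label{k2p}
1+e^{-t}+2e^{-\theta t},\qquad 1+e^{-t}-2e^{-\theta t},\qquad 1-e^{-t}.
\end{equation}
\item The HKY model \cite{hky} has $q_{ij}=\kappa\pi_j$ for transitions and $q_{ij}=\pi_j$ for transversions.
Here $\Lambda=\{1,\ 1+(\pi_A+\pi_G)(\kappa-1),\ 1+(\pi_C+\pi_T)(\kappa-1)\}$.
\item The general time-reversible (GTR) model has $q_{ij}=s_{ij}\pi_j$ with $s_{ij}=s_{ji}>0$.
\end{itemize}

\subsection{Exponential representation of likelihood functions}

We make no commensurability assumption on the eigenvalues, so we work with exponential polynomials in place of the characteristic polynomials of \cite{DM}.
Let $z\chi(z)$ be the minimal polynomial of $Q$, let $d=\deg\chi$, and write $D=d/dt$.
Let $W$ be the $d$-dimensional space of real solutions of $\chi(D)f=0$.
Its elements are combinations of functions $t^ke^{-\lambda t}$ with $\lambda\in\Lambda$, and it contains every $P_{ij}-\pi_j$.
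We fix a basis of $W$ and let $\|\cdot\|$ be the Euclidean norm of the coordinates.

Let $K\subset W$ be the convex hull of the functions $P_{ij}/\pi_j-1$.
Dividing each factor of \eqref{form} by its limit at infinity gives
\begin{equation}\label{ell}
\ell(t):=\log\frac{L(t)}{L(\infty)}=\sum_{s=1}^S\log(1+f_s(t)),\qquad f_s\in K .
\end{equation}

\begin{Definition}
The \emph{mass} of the representation \eqref{ell} is
\[
M=\Big\|\sum_{s}f_s\Big\|+\sum_{s}\|f_s\|^2 .
\]
\end{Definition}

This normalization is borrowed from limit theorems for triangular arrays, where the two terms correspond to drift and variance.
Note that $M>0$ if $L$ is not constant.

By collecting its most slowly decaying terms, we can write every non-zero $f\in W$ in the \emph{leading form}
\begin{equation}\label{leading}
f(t)=t^ke^{-at}\,(\Theta(t)+o(1)),\qquad t\to\infty .
\end{equation}
Here $a=\re\lambda$ for some $\lambda\in\Lambda$, and $\Theta$ is a non-zero real trigonometric polynomial, that is, a finite sum $\sum_\omega c_\omega e^{i\omega t}$ with real frequencies.
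Such a sum is bounded and does not tend to zero, because its square has mean value $\sum|c_\omega|^2>0$.
Hence $k$, $a$ and $\Theta$ are uniquely determined by \eqref{leading}.
The mean value of $\Theta$ is the coefficient of $t^ke^{-at}$ in $f$, so it vanishes unless $a\in\Lambda$.

Throughout, $a_*=\max_{\lambda\in\Lambda}\re\lambda$, and $\gamma$ is a fixed number with $0<\gamma<\min_{\lambda\in\Lambda}\re\lambda$.
The letters $C,c$ denote positive constants that may change from line to line.
They never depend on the tree, the branch lengths or the data.
We write $\osc_I\ell=\sup_I\ell-\inf_I\ell$.

\section{Boundedness of the number of stationary points}\label{sec:bounded}

The bound in this section rests on two observations:
\begin{enumerate}
\item Without resonance, the sites cannot cancel each other: $\ell$ varies by at least a constant multiple of $M$ on every fixed interval.
\item If $\ell$ has many stationary points, then it is very flat compared with $M$.
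\end{enumerate}

We start with upper estimates.
For $\re z>0$ and $|\im z|<1$, every $f\in W$ satisfies $|f(z)|\le C\|f\|e^{-\gamma\re z}$.
Choose $T_0>0$ so that $|f|\le1/2$ for all $f\in K$ on the half-strip $H=\{\re z>T_0,\ |\im z|<1\}$.
Let $U$ be the connected component containing $(0,\infty)$ of the open set
\[
\{z:\ \re z>0,\ |\im z|<1,\ \re P_{ij}(z)>0\text{ for all }i,j\}.
\]
Then $H\subset U$.

\begin{Lemma}\label{upper}
Every $\ell$ is holomorphic on $U$.
It satisfies $|\ell|\le C_EM$ on each compact $E\subset U$, and $|\ell(z)|\le CMe^{-\gamma\re z}$ on $H$.
\end{Lemma}

\begin{proof}
For $f\in K$ and $z\in E\cup H$, the numbers $1+f(z)$ lie in a fixed compact subset of the open right half-plane.
Thus $|\log(1+f(z))-f(z)|\le C|f(z)|^2$.
Both estimates follow from $\ell=\sum_sf_s+\sum_s(\log(1+f_s)-f_s)$.
\end{proof}

The next lemma is where resonance enters.

\begin{Lemma}\label{nocancel}
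Suppose that $Q$ is not resonant.
Every sequence of functions $\ell_n$ of the form \eqref{ell}, with masses $M_n>0$, has a subsequence along which $\ell_n/M_n$ converges locally uniformly on $U$.
The limit $F$ satisfies $F(t)\to0$ as $t\to\infty$, but $F(t)$ is not $o(e^{-2a_*t})$.
\end{Lemma}

\begin{proof}
Lemma~\ref{upper} and Montel's theorem give a convergent subsequence, and show that $F(t)\to0$.
Let $f_{n,s}$ be the site functions of $\ell_n$, with coordinate vectors $x_{n,s}\in\mathbb R^d$.
Along a further subsequence,
\[
\frac1{M_n}\sum_sf_{n,s}\to g\in W,\qquad \frac1{M_n}\sum_sx_{n,s}x_{n,s}^{\top}\to\Sigma ,
\]
where $\Sigma$ is positive semidefinite and $\|g\|+\operatorname{tr}\Sigma=1$.
Decomposing $\Sigma$ into matrices of rank at most one, we find $\beta_1,\dots,\beta_d\in W$ with $\sum_j\|\beta_j\|^2=\operatorname{tr}\Sigma$ and
\[
\frac1{M_n}\sum_sf_{n,s}(t)^2\to B(t):=\sum_j\beta_j(t)^2 .
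\]
Since $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$, passing to the limit gives
\begin{equation}\label{second}
\big|F(t)-g(t)+\tfrac12B(t)\big|\le Ce^{-\gamma t}B(t),\qquad t>T_0 .
\end{equation}

Assume that $F(t)=o(e^{-2a_*t})$.
If $\Sigma=0$, then $F=g$ for $t>T_0$ and $\|g\|=1$, which contradicts \eqref{leading}.
If $\Sigma\ne0$, we square the leading forms of the non-zero $\beta_j$ and keep the dominant ones.
This gives
\[
B(t)=t^{2k}e^{-2at}(\Theta(t)+o(1)),
\]
where $a=\re\lambda$ for some $\lambda\in\Lambda$ and $\Theta$ is a non-empty sum of squares of non-zero real trigonometric polynomials.
In particular, $\Theta$ has positive mean value.
Since $a\le a_*$, we have $F(t)=o(t^{2k}e^{-2at})$, and \eqref{second} yields
\[
g(t)=t^{2k}e^{-2at}\big(\tfrac12\Theta(t)+o(1)\big).
\]
So $g\ne0$, and this is the leading form of $g\in W$.
As the mean value of $\Theta$ is not zero, $2a\in\Lambda$.
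Thus $Q$ is resonant, a contradiction.
\end{proof}

\begin{Corollary}\label{coercive}
Suppose that $Q$ is not resonant.
For every compact interval $I\subset(0,\infty)$ of positive length, there is $c_I>0$ such that $\osc_I\ell\ge c_IM$ for all $\ell$.
Moreover, there is $T_1\ge2$ such that every non-constant $\ell$ satisfies
\begin{equation}\label{tail}
\osc_{[T_1,\infty)}\ell<\osc_{[1,2]}\ell .
\end{equation}
\end{Corollary}

\begin{proof}
If there were no such $c_I$, Lemma~\ref{nocancel} would give a limit $F$ that is constant on $I$.
It would then be constant on $U$, and equal to zero because $F(t)\to0$.
The lemma excludes this.
For \eqref{tail}, compare the lower bound $c_{[1,2]}M$ with the upper bound $CMe^{-\gamma T_1}$ of Lemma~\ref{upper}.
\end{proof}

The second observation is the following lemma, proven in the Appendix.
Its difficult part concerns short branches, since the site likelihoods can have zeros arbitrarily close to $t=0$.

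\begin{Lemma}\label{flat}
For every $T\ge1$ there are constants $C,c>0$ and a closed disc $\Delta\subset U$ centered at $T$ such that, if $\ell'$ has at least $n$ zeros in $(0,T]$, then
\[
\sup_\Delta|\ell'|\le CMe^{-cn}.
\]
For the Kimura model, with the basis $e^{-t},e^{-\theta t}$ of $W$, the same $C,c,\Delta$ work for all $\kappa$ in a neighborhood of $3$.
\end{Lemma}

\begin{Theorem}\label{bounded}
Suppose that $Q$ satisfies Assumption~\ref{pos} and is not resonant.
\begin{enumerate}
\item For every $T>0$, the number of stationary points in $(0,T]$ of a non-constant likelihood function is bounded by a constant depending only on $Q$ and $T$.
\item If the eigenvalues of $Q$ are real, in particular if $Q$ is reversible, then $N(Q)<\infty$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For the first part, we may take $T\ge1$.
If there are $n$ stationary points, Corollary~\ref{coercive} and Lemma~\ref{flat}, with $I=\Delta\cap\mathbb R$, give $c_IM\le CMe^{-cn}$.
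This bounds $n$.

For the second part, we use the classical method of removing exponentials by Rolle's theorem.
Suppose that $\ell_n$ is non-constant and has at least $n$ stationary points.
Pass to a subsequence with $\ell_n/M_n\to F$ as in Lemma~\ref{nocancel}.
Fix an integer $k$ with $k\gamma>2a_*$, and write
\[
\frac{\ell_n}{M_n}=E_n+R_n,\qquad E_n=\frac1{M_n}\sum_s\sum_{j=1}^{k-1}\frac{(-1)^{j-1}}{j}f_{n,s}^{\,j}.
\]
Since $K$ is bounded, $\sum_s\|f_{n,s}\|^j\le CM_n$ for $2\le j\le k$.
Hence $|R_n(z)|\le Ce^{-k\gamma\re z}$ on $H$, and by Cauchy's estimate each derivative of $R_n$ has a bound of the same form on $[T_0+1,\infty)$.
Likewise, $E_n$ is a bounded sequence in a fixed space spanned by functions $t^ie^{-\nu t}$, where $0\le i<J$ for some $J$ and $\nu$ ranges over a finite set of positive numbers.
We may assume that $E_n\to E$.
Since $F-E=O(e^{-k\gamma t})$ and $F$ is not $o(e^{-2a_*t})$, some exponent $\mu\le2a_*$ occurs in $E$.

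The operator $D\prod_{\nu\ne\mu}(D+\nu)^J$ annihilates the terms with exponents other than $\mu$, and is invertible on the span of the $t^ie^{-\mu t}$.
Therefore
\[
e^{\mu t}\prod_{\nu\ne\mu}(D+\nu)^J\,\frac{\ell_n'}{M_n}=p_n+\tilde R_n ,
\]
where the $p_n$ are polynomials of degree less than $J$ that converge to some $p\ne0$.
The remainder $\tilde R_n$ and each of its derivatives are $O(e^{-(k\gamma-\mu)t})$, uniformly in $n$.
Choose $j$ such that $t^j$ occurs in $p$, and apply $\prod_{0\le i<J,\,i\ne j}(tD-i)$.
The result is $\alpha_nt^j+o(1)$ as $t\to\infty$, uniformly in $n$, where $\alpha_n$ has a non-zero limit.
So there is $T$ such that it has no zero in $[T,\infty)$ for all large $n$.

Each of the operators $D+\nu=e^{-\nu t}De^{\nu t}$ and $tD-i=t^{i+1}Dt^{-i}$ lowers the number of zeros in $[T,\infty)$ by at most one.
Thus the number of zeros of $\ell_n'$ in $[T,\infty)$ is bounded for large $n$.
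By the first part, so is the number in $(0,T]$.
This is a contradiction.
\end{proof}

The proof uses only the form \eqref{form}.
The theorem therefore remains true if the other edges carry different rate matrices, or if the data contain missing or ambiguous characters.

\section{Frequency patterns under an arbitrary rate matrix}

We now turn to constructions.
As in \cite{DM}, the \emph{frequency pattern} of a rooted tree with $S$ labelings is the list of the logarithms of its partial likelihood vectors.
We take each of them up to an additive constant, so that the pattern is an element of $V=(\mathbb R^r/\mathbb R\one)^S$.

For $Q_3$, every pattern occurs \cite[Theorems 4.3 and 4.4]{DM}.
We keep from that work the use of star trees and of cyclically shifted labelings.
The symmetry of the Kimura model is replaced by an expansion for short branches.

\begin{Theorem}\label{patterns}
Suppose that $Q$ satisfies Assumption~\ref{pos}, and let $\tau$ be any rooted tree topology with $rS$ leaves.
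There are $S$ labelings of $\tau$ such that every element of $V$ is the frequency pattern for some choice of positive branch lengths.
\end{Theorem}

\begin{proof}
Identify $\Omega$ with $\mathbb Z/r\mathbb Z$, and index the leaves by the pairs $\alpha=(k,j)$ with $1\le k\le S$ and $j\in\Omega$.
At site $s$, give the leaf $\alpha=(k,j)$ the state $\psi_s(\alpha)=j+1$ if $s=k\ge2$, and the state $\psi_s(\alpha)=j$ otherwise.
At every site, each state occurs on exactly $S$ leaves.

Let $\mathbf e_j$ be the standard basis vectors of $\mathbb R^r$, and put $v_\alpha=(\mathbf e_{\psi_s(\alpha)})_{s=1}^S\in V$.
For $k\ge2$, the difference $v_{(k,j)}-v_{(1,j)}$ equals $\mathbf e_{j+1}-\mathbf e_j$ in the $k$th factor of $V$ and zero in the others.
These differences span all factors except the first, and the $v_{(1,j)}$ span the first modulo the others.
So the $v_\alpha$ span $V$.

Consider first the star tree in which the edge to $\alpha$ has length $\varepsilon e^{-y_\alpha}$.
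We have $P_{ii}(t)=1+O(t)$ and $P_{ij}(t)=t(q_{ij}+O(t))$ for $i\ne j$.
The logarithm of the $i$th partial likelihood at site $s$ is therefore
\[
(r-1)S\log\varepsilon-\sum_\alpha y_\alpha+\sum_{\alpha:\,\psi_s(\alpha)=i}y_\alpha+S\sum_{j\ne i}\log q_{ij}+O(\varepsilon),
\]
where the error is analytic in $(\varepsilon,y)$ near $\varepsilon=0$.
The first two terms do not depend on $i$ and vanish in $V$.
Hence the pattern $\Phi(\varepsilon,y)\in V$ extends smoothly across $\varepsilon=0$, and
\[
\Phi(0,y)=\sum_\alpha y_\alpha v_\alpha+\text{constant}
\]
is a surjective affine map.
Given a target in $V$, the implicit function theorem provides $\varepsilon>0$ and $y$ at which $\Phi$ equals the target and its derivative in $y$ is surjective.

Fix this $\varepsilon$.
Use the lengths $\varepsilon e^{-y_\alpha}$ on the pendant edges of $\tau$, and a common length $\eta$ on all other edges.
The pattern of $\tau$ is smooth in $(\eta,y)$ near $\eta=0$, where it equals $\Phi(\varepsilon,y)$.
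A second application of the implicit function theorem attains the target with $\eta>0$.
\end{proof}

Let $w^1,\dots,w^S$ be positive row vectors and $v$ a positive column vector.
By Theorem~\ref{patterns}, there is a rooted binary tree $\tau_1$ with $rS$ leaves whose partial likelihood vectors are proportional to $(w^s_i/\pi_i)_i$.
There is also a rooted binary tree $\tau_2$ with $r$ leaves and one labeling whose partial likelihood vector is proportional to $v$, and we use this labeling at every site.
Join the root of $\tau_1$ to the root of $\tau_2$ by an edge of length $t$, keeping the former as the root.
All internal vertices of the new tree have degree three, it has $r(S+1)$ leaves, and
\begin{equation}\label{glue}
L(t)=\text{constant}\cdot\prod_{s=1}^Sw^sP(t)v .
\end{equation}

\begin{Corollary}\label{realize}
There is $\eta_0>0$, depending only on $Q$, such that for all $S$ and all $f_1,\dots,f_S\in W$ of norm less than $\eta_0$, the product $\prod_s(1+f_s)$ is a positive multiple of a likelihood function under $Q$, for $S$ sites on a binary tree with $r(S+1)$ leaves.
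\end{Corollary}

\begin{proof}
The vectors annihilated by some proper divisor of the minimal polynomial of $Q$ lie in finitely many proper subspaces.
So there is a positive $v$ with $\pi v=1$ such that $v,Qv,\dots,Q^dv$ are linearly independent.
Choose a linear map $f\mapsto a_f$ from $W$ to row vectors with $a_fQ^kv=f^{(k)}(0)$ for $0\le k\le d$.
The functions $a_fP(t)v$ and $f$ solve $D\chi(D)y=0$ with the same initial data, so they are equal.
Hence $(\pi+a_f)P(t)v=1+f(t)$.
The vector $\pi+a_f$ is positive when $\|f\|$ is small, and \eqref{glue} applies.
\end{proof}

\section{Non-uniqueness of stationary points beyond equal input models}

Uniqueness of the stationary point is known for equal input models \cite{fukami,DM}.
Corollary~\ref{realize} shows that it holds for no other matrix with positive rates.

\begin{Theorem}\label{nonunique}
Under Assumption~\ref{pos}, $N(Q)\le1$ if and only if $Q$ is a multiple of an equal input matrix.
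For every other $Q$, some likelihood function with at most three sites has at least $d\ge2$ local maxima in $(0,\infty)$.
If $Q$ has a non-real eigenvalue, a single site can give infinitely many.
\end{Theorem}

\begin{proof}
We have $d=1$ exactly when $Q=\lambda(\one\pi-I)$ for some $\lambda>0$, which is the equal input case.
Then $\ell=\sum_s\log(1+a_sx)$ with $x=e^{-\lambda t}$, and this function is constant or strictly concave in $x$.

If some $\lambda\in\Lambda$ is not real, we apply Corollary~\ref{realize} to $1+\eta\re e^{-\lambda t}$ with small $\eta>0$.

Now let $d\ge2$ and $\Lambda\subset\mathbb R$, and put $\lambda=\min\Lambda$.
Choose a non-zero $g\in W$ of small norm that vanishes at $1,\dots,d-1$.
Choose $s_i\in(i,i+1)$ with $g(s_i)\ne0$ for $0\le i\le d-1$.
For small $\eta>0$, the function
\[
(1+g(t))(1-g(t))(1+\eta e^{-\lambda t})
\]
is a multiple of a likelihood function.
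It is less than $1$ at each $s_i$ and greater than $1$ at $1,\dots,d-1$, so it has a local maximum in each $(s_{i-1},s_i)$.
Since $g^2=o(e^{-\lambda t})$, it tends to $1$ from above, so it has another in $(s_{d-1},\infty)$.
\end{proof}

\section{Universality and complexity of evolutionary models}

\subsection{Classification of universal rate matrices}

We can now prove the main result.
The proof of its second part is the factorization argument of \cite[Theorem 6.1]{DM}, combined with Corollary~\ref{realize}.

\begin{Theorem}[Universality]\label{main}
A rate matrix $Q$ satisfying Assumption~\ref{pos} is universal if and only if it is resonant. More precisely:
\begin{enumerate}
\item If $Q$ is resonant, the positive multiples of likelihood functions under $Q$ on binary trees are dense in $\mathcal C_+$.
\item Suppose that $\lambda,2\lambda\in\Lambda$ for a real $\lambda$, as is the case for every reversible resonant $Q$.
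Then for every real polynomial $p$ of degree $n\ge1$ there are $c_1,c_2>0$ such that
\[
p(e^{-\lambda t})=c_2L(t)-c_1\qquad\text{for all }t\ge0,
\]
where $L$ is a likelihood function under $Q$ for $\lceil n/2\rceil$ sites on a binary tree with $r(\lceil n/2\rceil+1)$ leaves.
\item If $Q$ is not resonant, the closure of $\mathcal F(Q)$ meets $\mathcal C_+$ in a nowhere dense subset of $\mathcal C_+$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Part 1.}
Let $\lambda$ and $2\re\lambda$ belong to $\Lambda$, and put $z(t)=e^{-\lambda t}$, with $z(\infty)=0$.
For $\zeta\in\mathbb C$,
\[
|1-\zeta z(t)|^2-1=-2\re(\zeta e^{-\lambda t})+|\zeta|^2e^{-2(\re\lambda)t}
\]
belongs to $W$.
There is $R$ such that its norm is less than $\eta_0$ whenever $|\zeta|<1/R$.
A complex polynomial $q$ with no zero in $|z|\le R$ factors as $q(0)\prod_s(1-\zeta_sz)$ with $|\zeta_s|<1/R$.
By Corollary~\ref{realize}, $|q(z(t))|^2$ is then a positive multiple of a likelihood function.

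It suffices to approximate functions $\varphi\in\mathcal C_+$ with $\inf\varphi>0$.
Since $|z(t)|$ is strictly decreasing, $z$ maps $[0,\infty]$ homeomorphically onto a Jordan arc.
Every continuous complex function on a Jordan arc is a uniform limit of polynomials; this theorem of Walsh is a special case of Mergelyan's theorem \cite[Theorem 20.5]{rudin}.
We can thus choose a polynomial $p$ such that $p(z(t))$ is uniformly as close to $\frac12\log\varphi(t)$ as we wish.
For large $n$, the polynomial $q_n=(1+p/n)^n$ has no zero in $|z|\le R$.
As $n\to\infty$, $|q_n(z(t))|^2$ converges uniformly to $e^{2\re p(z(t))}$, which is close to $\varphi$.

\emph{Part 2.}
Given $R>0$, take $c_1>\max_{|x|\le R}|p(x)|$.
Then $p(x)+c_1=(p(0)+c_1)\prod_{k=1}^n(1-\zeta_kx)$ with $|\zeta_k|<1/R$.
Pair each non-real $\zeta_k$ with its conjugate, and pair the real ones with each other, adding one $\zeta_k=0$ if $n$ is odd.
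This gives $\lceil n/2\rceil$ real factors $1+a_sx+b_sx^2$ with $|a_s|\le2/R$ and $|b_s|\le1/R^2$.
For large $R$, Corollary~\ref{realize} applies to $f_s=a_se^{-\lambda t}+b_se^{-2\lambda t}$.

\emph{Part 3.}
Take $T_1$ from Corollary~\ref{coercive}.
By Theorem~\ref{bounded}, there is $n$ such that no non-constant likelihood function has more than $n$ stationary points in $(0,T_1]$.
Let $\mathcal O$ be the set of $\varphi\in\mathcal C$ for which there are $0<s_0<\dots<s_{n+2}<s$ such that
\begin{itemize}
\item[(i)] the differences $\varphi(s_{k+1})-\varphi(s_k)$ are non-zero and alternate in sign;
\item[(ii)] $\sup_{[s,\infty)}\varphi>\max_{[0,s]}\varphi$ and $\inf_{[s,\infty)}\varphi<\min_{[0,s]}\varphi$.
\end{itemize}
The set $\mathcal O$ is open.
Its intersection with $\mathcal C_+$ is dense in $\mathcal C_+$.
Indeed, by a small change we can make a given function positive, and constant on a short initial interval.
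Inside that interval we then insert small oscillations, followed by a slightly higher peak and a slightly deeper valley.

It remains to show that $\mathcal O$ and $\mathcal F(Q)$ are disjoint.
Suppose that $c_2L(c_3t)-c_1$ belongs to $\mathcal O$.
By (i) and the mean value theorem, $L'$ changes sign at least $n+1$ times in $(0,c_3s)$.
Hence $c_3s>T_1\ge2$.
By (ii) and the intermediate value theorem,
\[
L([1,2])\subset L([0,c_3s])\subset L([c_3s,\infty))\subset L([T_1,\infty)).
\]
This contradicts \eqref{tail}.
\end{proof}

By the second part, every likelihood function that is a polynomial in a single exponential $e^{-at}$, under any model, is exactly a rescaled and translated likelihood function of any reversible resonant matrix with positive rates.
For $r=4$, the tree has at most $2n+6$ leaves and thus at most $4n+9$ edges.
By the first part, a resonant matrix allows arbitrarily many local maxima in every open interval of branch lengths.
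Together with Theorems~\ref{bounded} and~\ref{nonunique}, this gives the following.

\begin{Corollary}\label{models}
Under Assumption~\ref{pos}, $N(Q)<\infty$ if and only if $Q$ has real eigenvalues and is not resonant.
In particular, a reversible $Q$ is either universal or has $N(Q)<\infty$, and:
\begin{enumerate}
\item the Kimura matrix $Q_\kappa$, $\kappa>0$, is universal if and only if $\kappa=3$;
\item for each $\pi$, the HKY matrix is universal for at most six values of $\kappa$;
\item for each $\pi$, the parameters $(s_{ij})$ of the universal GTR matrices lie in the zero set of a non-zero polynomial, which has measure zero.
\end{enumerate}
\end{Corollary}

\begin{proof}
Only the three examples remain to be checked.
In the Kimura model $\theta>1/2$, so resonance means $\theta=2$.
In the HKY model, each of the six ordered pairs of eigenvalues gives an affine equation in $\kappa$ that fails at $\kappa=1$.
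In the GTR model, list the non-zero eigenvalues of $-Q$ with multiplicity as $\lambda_1,\dots,\lambda_{r-1}$.
The symmetric function $\prod_{i,j}(\lambda_i-2\lambda_j)$ is a polynomial in the $s_{ij}$.
It vanishes at resonant matrices, but not at the equal input matrix.
\end{proof}

\subsection{Complexity of the Kimura 2-parameter model near resonance}

Any finite number of peaks survives a small perturbation of the rate matrix, so $N(Q_\kappa)\to\infty$ as $\kappa\to3$.
The next theorem, proven in the Appendix, gives the rate.

\begin{Theorem}\label{loglaw}
There are absolute constants $c,C,\delta_0>0$ such that, for $0<|\kappa-3|<\delta_0$,
\[
c\log\frac1{|\kappa-3|}\le N(Q_\kappa)\le C\log\frac1{|\kappa-3|}.
\]
The lower bound holds even if only local maxima are counted.
\end{Theorem}

Thus, near the resonant value, $n$ stationary points are possible only if $\kappa$ lies within a distance of $3$ that is exponentially small in $n$.

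\section{Vanishing rates and rate variation across sites}\label{general}

Codon models usually forbid some substitutions, and so violate Assumption~\ref{pos}.
Resonance is still necessary for universality in this setting.
The proof is in the Appendix.

\begin{Theorem}\label{sparse}
Let $Q$ be any irreducible rate matrix that is not resonant.
Then $Q$ is not universal.
For each compact interval in $(0,\infty)$, the number of stationary points in that interval is bounded over all non-constant likelihood functions.
If the eigenvalues are real, the same holds for each interval $[\varepsilon,\infty)$ with $\varepsilon>0$.
\end{Theorem}

\begin{Remark}\label{kappa0}
Without Assumption~\ref{pos}, resonance is not sufficient.
The Kimura matrix $Q_0$ has $\Lambda=\{1/2,1\}$ and is resonant.
With the coding $A=00$, $G=11$, $C=01$, $T=10$, it describes two independent copies of the symmetric two-state chain.
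Each of its likelihood functions is therefore a two-state likelihood function with twice as many sites, and has at most one stationary point unless it is constant.
\end{Remark}

Our upper bounds also allow the rate to vary across sites.
Suppose that each site evolves at a random rate drawn from fixed values $\xi_1,\dots,\xi_k>0$, as in the discrete Gamma model, possibly with an additional class of invariable sites.

\begin{Theorem}
Let $Q$ be reversible and satisfy Assumption~\ref{pos}.
Suppose that no element of $\{\xi_l\lambda:1\le l\le k,\ \lambda\in\Lambda\}$ is twice another.
Then the number of stationary points of a non-constant one-dimensional likelihood function of the mixture is bounded by a constant depending only on $Q$ and $\xi_1,\dots,\xi_k$.
\end{Theorem}

\begin{proof}
The representation \eqref{ell} holds with $K$ the convex hull of $0$ and the functions $P_{ij}(\xi_lt)/\pi_j-1$.
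These lie in the span $W$ of the exponentials $e^{-\xi_l\lambda t}$.
Besides non-resonance of the exponents, the proofs in Section~\ref{sec:bounded} and of Lemma~\ref{flat} use only two properties of the finitely many generators $f$ of $K$.
The first is that $1+f>0$ on $(0,\infty)$.
The second is that $e^{At}(1+f(t))$ has a positive derivative at $0$ for large $A$.
Both hold here.
\end{proof}

\section{Conclusions and discussion}

Reversible rate matrices with positive rates fall into three classes:
\begin{enumerate}
\item For equal input matrices, a non-constant likelihood function has at most one stationary point.
\item For the other non-resonant matrices, several local maxima can occur, but their number is bounded over all trees and all data.
When $r\ge3$, almost every reversible matrix is in this class.
\item For resonant matrices, every shape in $\mathcal C_+$ can be approximated.
\end{enumerate}

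The dividing line has a simple explanation.
Every site contributes a term $-f_s^2/2$ to the log-likelihood, and these terms all have the same sign.
Arbitrary shapes can appear only if the leading part of their sum can be cancelled by the linear terms $f_s$, and this requires a doubled eigenvalue.
In particular, for a fixed generic reversible matrix, adding taxa and sites cannot increase the number of peaks indefinitely.

Two questions remain open.
First, the bound of Theorem~\ref{bounded} comes from a compactness argument and is not explicit.
It would be useful to know $N(Q)$ for matrices in common use, even for the Kimura model with $\kappa=2$.
Second, we have not classified the universal matrices among the resonant ones with some vanishing rates.
Remark~\ref{kappa0} shows that the answer there depends on more than the set $\Lambda$.

\begin{thebibliography}{9}

\bibitem{claywell}
B.~C. Claywell, V.~C. Dinh, C.~O. McCoy, and F.~A. Matsen IV, ``A surrogate function for one-dimensional phylogenetic likelihoods,'' arXiv:1706.00659, 2017.

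\bibitem{steel}
M.~Steel, ``The maximum likelihood point for a phylogenetic tree is not unique,'' \emph{Systematic Biology}, vol.~43, pp.~560--564, 1994.

\bibitem{chor}
B.~Chor, M.~D. Hendy, B.~R. Holland, and D.~Penny, ``Multiple maxima of likelihood in phylogenetic trees: an analytic approach,'' \emph{Molecular Biology and Evolution}, vol.~17, pp.~1529--1541, 2000.

\bibitem{clancy}
D.~Clancy Jr., H.~Lyu, and S.~Roch, ``Likelihood landscape of binary latent model on a tree,'' arXiv:2501.17622, 2025.

\bibitem{fukami}
K.~Fukami and Y.~Tateno, ``On the maximum likelihood method for estimating molecular trees: uniqueness of the likelihood point,'' \emph{Journal of Molecular Evolution}, vol.~28, pp.~460--464, 1989.

\bibitem{DM}
V.~Dinh and F.~A. Matsen IV, ``The shape of the one-dimensional phylogenetic likelihood function,'' \emph{Annals of Applied Probability}, vol.~27, pp.~1646--1677, 2017. Statements are numbered as in arXiv:1507.03647.

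\bibitem{kimura}
M.~Kimura, ``A simple method for estimating evolutionary rates of base substitutions through comparative studies of nucleotide sequences,'' \emph{Journal of Molecular Evolution}, vol.~16, pp.~111--120, 1980.

\bibitem{hky}
M.~Hasegawa, H.~Kishino, and T.~Yano, ``Dating of the human-ape splitting by a molecular clock of mitochondrial DNA,'' \emph{Journal of Molecular Evolution}, vol.~22, pp.~160--174, 1985.

\bibitem{rudin}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{flat}]
\emph{Step 1: the singularities near the origin.}
Fix $A>\max_i|q_{ii}|$.
The derivative of $e^{Az}P(z)$ at $0$ is $Q+AI$, whose entries are all positive by Assumption~\ref{pos}.
By continuity and convexity, there are $\rho\in(0,1/4)$ and $c_0,C_0>0$ such that, for every $f\in K$, the function $G(z)=e^{Az}(1+f(z))$ satisfies
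\[
\re G'(z)\ge c_0,\qquad |G'(z)|\le C_0\qquad(|z|\le4\rho).
\]
On $[-4\rho,4\rho]$ the function $G$ is real and increasing, and $G(0)\ge0$.
There are two cases.
\begin{itemize}
\item If $G(-4\rho)\le0$, then $G(-\varepsilon)=0$ for some $\varepsilon\in[0,4\rho]$.
Write $G(z)=(z+\varepsilon)G_1(z)$.
Since $G_1(z)$ is the average of $G'$ over the segment from $-\varepsilon$ to $z$, we have $\re G_1\ge c_0$ and $|G_1|\le C_0$ on $|z|\le4\rho$.
By Cauchy's estimate, $G'/G-1/(z+\varepsilon)=G_1'/G_1$ is bounded by a constant on $|z|\le3\rho$.
\item If $G(-4\rho)>0$, let $z=x+iy$ with $|z|\le3\rho$.
Then $G(x)\ge c_0\rho$.
Integrating $G'$ from $x$ to $z$ gives $|\im G(z)|\ge c_0|y|$ and $|G(z)|\ge c_0\rho-C_0|y|$.
So $|G|$ is bounded below by a positive constant, and $G'/G$ is bounded by a constant on $|z|\le3\rho$.
\end{itemize}

Choose $\eta>0$ such that $\|f\|\le\eta$ implies $|f|\le1/2$ on $|z|\le4\rho$, and write
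\begin{equation}\label{split}
\ell'=\sum_sf_s'+\sum_s\Big(\frac{f_s'}{1+f_s}-f_s'\Big).
\end{equation}
On $|z|\le3\rho$, the first sum is $O(M)$.
A term of the second sum with $\|f_s\|\le\eta$ equals $-f_sf_s'/(1+f_s)=O(\|f_s\|^2)$.
There are at most $M/\eta^2$ other terms.
Since $f'/(1+f)=G'/G-A$, each of them is $O(1)$ or $1/(z+\varepsilon_s)+O(1)$.
Consequently,
\begin{equation}\label{poles}
\ell'(z)=h(z)+\sum_{s\in\mathcal S}\frac1{z+\varepsilon_s},\qquad\varepsilon_s\ge0,
\end{equation}
for some set $\mathcal S$ of sites.
Here $h$ is holomorphic, real on the real axis, and satisfies $|h|\le C_1M$ on $|z|\le3\rho$.

\emph{Step 2: zeros in $(0,\rho]$.}
Suppose that $\ell'$ vanishes at distinct points $t_1,\dots,t_k\in(0,\rho]$, where $k\ge1$.
We use divided differences.
By their mean value theorem and Cauchy's estimate, a divided difference of $h$ at $j+1$ points of $[0,\rho]$ has modulus at most $C_1M(2\rho)^{-j}$.
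Also,
\[
[t_1,\dots,t_k]\,\frac1{z+\varepsilon}=\frac{(-1)^{k-1}}{\prod_j(t_j+\varepsilon)},
\]
so all the poles in \eqref{poles} contribute with the same sign.
From $[t_1,\dots,t_k]\,\ell'=0$ we obtain
\[
\sum_{s\in\mathcal S}\frac1{\prod_j(t_j+\varepsilon_s)}\le C_1M(2\rho)^{1-k}.
\]
For $t\in[\rho/2,\rho]$ different from the $t_j$, Newton's interpolation formula now gives
\begin{align*}
|\ell'(t)|&=\big|[t_1,\dots,t_k,t]\,\ell'\big|\prod_j|t-t_j|\\
&\le\Big(C_1M(2\rho)^{-k}+\frac1t\,C_1M(2\rho)^{1-k}\Big)\rho^k\le5C_1M2^{-k}.
\end{align*}

Choose an open rectangle $\mathcal R\supset[\rho/2,T]$ whose closure lies in $U$, and a closed disc $\Delta\subset\mathcal R$ centered at $T$ and disjoint from $[\rho/2,\rho]$.
Lemma~\ref{upper} and Cauchy's estimate give $|\ell'|\le C_2M$ on $\mathcal R$, and we may take $C_2\ge5C_1$.
Let $\omega$ be the harmonic function on $\mathcal R\setminus[\rho/2,\rho]$ with boundary values $1$ on the segment and $0$ on $\partial\mathcal R$.
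The maximum principle for the subharmonic function $\log|\ell'|$ (the two-constants theorem) gives $|\ell'(z)|\le C_2M2^{-k\omega(z)}$.
Since $\min_\Delta\omega>0$, we have $\sup_\Delta|\ell'|\le CMe^{-ck}$.

\emph{Step 3: zeros in $[\rho,T]$.}
Suppose that $\ell'$ has $k$ zeros in $[\rho,T]$.
Map $\mathcal R$ conformally onto the unit disc.
The image of $[\rho,T]\cup\Delta$ is compact, so $|(z-w)/(1-\bar wz)|\le q$ for all $z,w$ in this image and some $q<1$.
Dividing by the Blaschke product of the $k$ zeros and using the maximum principle, we obtain $\sup_\Delta|\ell'|\le C_2Mq^k$.

If there are $n$ zeros in $(0,T]$, then Step 2 or Step 3 applies with $k\ge n/2$.
This proves the estimate.

Finally, all the constants were determined by a bound on the norm of $K$, upper bounds for the basis functions on compact sets, and finitely many strict inequalities for the $P_{ij}$ and their derivatives on compact sets.
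By \eqref{k2p}, the bounds chosen for $\theta=2$ remain valid, with slightly worse constants, for all $\theta$ near $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{loglaw}]
Write $\theta=2+\delta$, so that $\delta=(\kappa-3)/2$.
We assume that $|\delta|$ is non-zero and small, in particular less than $1/100$.
All constants in this proof are absolute.

\emph{Lower bound.}
Let $v=(2,1,\frac12,\frac12)^\top$ and $w=\pi+\frac a2(1,1,-1,-1)+b(1,-1,0,0)$.
Then $wP(t)v=1+ax+bx^\theta$ with $x=e^{-t}$, and $w$ is positive if $|a|,|b|\le1/8$.
By \eqref{glue}, every product of such factors is a multiple of a likelihood function.

Let $n=\lfloor\frac1{10}\log(1/|\delta|)\rfloor$ and $\varepsilon=100^{-2n}$.
Since $n\,100^{2n}<e^{10n}$, we have $n|\delta|<\varepsilon$.
Put $p(x)=1+\varepsilon\,\mathsf T_{2n}(2x-1)$, where $\mathsf T_{2n}$ is the Chebyshev polynomial.
From $|\mathsf T_{2n}(y)|\le(2|y|+1)^{2n}$ we see that $p$ has no zero in $|x|\le16$.
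Pairing its roots gives
\[
\frac{p(x)}{p(0)}=\prod_{s=1}^n(1+a_sx+b_sx^2),\qquad|a_s|\le\frac18,\quad|b_s|\le\frac1{256}.
\]
Consider the likelihood function with $\ell=\sum_s\log(1+a_sx+b_sx^\theta)$.
As $|x^\theta-x^2|\le|\delta|$ on $[0,1]$, we have $|\ell-\log(p/p(0))|\le n|\delta|<\varepsilon$ there.
At the Chebyshev extremal points $0=x_0<\dots<x_{2n}=1$, the values of $\log p$ alternate between $\log(1+\varepsilon)$ and $\log(1-\varepsilon)$, which differ by at least $2\varepsilon$.
Hence $\ell$ has a local maximum in $(x_{2k-1},x_{2k+1})$ for each $1\le k\le n-1$.

\emph{Upper bound.}
Let $\ell$ be non-constant.
By \eqref{k2p}, its site functions are $f_s=a_se^{-t}+b_se^{-\theta t}$ with $|a_s|\le1$ and $|b_s|\le2$.
For $t\ge2$ we expand
\[
\ell(t)=\sum_{i+j\ge1}c_{ij}e^{-\mu_{ij}t},\qquad\mu_{ij}=i+j\theta,\qquad
c_{ij}=\frac{(-1)^{i+j-1}}{i+j}\binom{i+j}{i}\sum_sa_s^ib_s^j .
\]
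We have $|c_{ij}|\le4^{i+j}M$, so the series may be differentiated term by term.
Also $M\le|c_{10}|+|c_{01}|+2|c_{20}|+2|c_{02}|$.
One of these four coefficients therefore has modulus at least $M/6$.
Denote its exponent by $\mu_*$, so that $1\le\mu_*\le4.2$.

Call $n=i+2j$ the \emph{level} of the pair $(i,j)$; then $\mu_{ij}=n+j\delta$.
There are eight pairs of level at most $4$, and their exponents are distinct.
Let $\nu_1,\dots,\nu_7$ be those other than $\mu_*$.
Put $m=\lceil\log(1/|\delta|)\rceil$ and
\[
\Pi(\mu)=\prod_{l=1}^7(\mu-\nu_l)\prod_{k=5}^m\Big(1-\frac\mu k\Big)^3 ,
\]
a polynomial of degree at most $3m$.

At most two of the $\nu_l$ have the same level as $\mu_*$.
They differ from $\mu_*$ by at least $|\delta|$, and the others by at least $1/2$.
Moreover,
\[
\prod_{k=5}^m\Big(1-\frac{\mu_*}{k}\Big)\ge c\prod_{k=6}^m\frac{k-5}{k}\ge cm^{-5}.
\]
Thus
\begin{equation}\label{big}
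|\Pi(\mu_*)|\ge c\,\delta^2m^{-15}.
\end{equation}

Next let $\mu=\mu_{ij}$ have level $n\ge5$, so that $0.9n\le\mu\le2n$.
The first product in $\Pi(\mu)$ is at most $(2n)^7$.
The product of the numbers $|1-\mu/k|$ over any finite set of positive integers $k$ is at most $\prod_{1\le k\le\mu}(\mu/k)\le e^{\mu}\le e^{2n}$.
If $n\le m$, the factor with $k=n$ satisfies $|1-\mu/n|\le|\delta|$.
If $n>m$, then $1\le|\delta|^3e^{3n}$.
In both cases,
\begin{equation}\label{small}
|\Pi(\mu_{ij})|\le|\delta|^3C^n .
\end{equation}

Now consider
\[
\Psi(t)=\Pi(-D)\,\ell'(t)=-\sum_{i+j\ge1}c_{ij}\,\mu_{ij}\,\Pi(\mu_{ij})\,e^{-\mu_{ij}t}.
\]
Among the terms of level at most $4$, only the one with exponent $\mu_*$ remains.
By \eqref{big}, its modulus is at least $cM\delta^2m^{-15}e^{-4.2t}$.
There are at most $n$ pairs of level $n$.
So by \eqref{small}, there is an absolute constant $T\ge2$ such that for $t\ge T$ the other terms contribute at most
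\[
M|\delta|^3\sum_{n\ge5}C^ne^{-0.9nt}\le CM|\delta|^3e^{-4.5t}.
\]
Since $|\delta|m^{15}\to0$ as $\delta\to0$, for small $|\delta|$ we obtain
\begin{equation}\label{psi}
|\Psi(t)|\ge M|\delta|^3e^{-4.5t},\qquad t\ge T .
\end{equation}
Up to a constant factor, $\Pi(-D)$ is a product of at most $3m$ operators $D+\nu$ with real $\nu$.
By Rolle's theorem, $\ell'$ has at most $3m$ zeros in $[T,\infty)$.

It remains to count the zeros in $(0,T]$.
Let $r_0$ be the radius of the disc $\Delta$ in Lemma~\ref{flat}.
For $k\le3m$, Cauchy's estimate gives $|D^k\ell'(T)|\le(3m/r_0)^k\sup_\Delta|\ell'|$.
Therefore
\[
|\Psi(T)|\le\Big(5+\frac{3m}{r_0}\Big)^7\prod_{k=5}^m\Big(1+\frac{3m}{r_0k}\Big)^3\sup_\Delta|\ell'|\le C^m\sup_\Delta|\ell'| ,
\]
where we used $\prod_{k=1}^m(m/k)\le e^m$.
Together with \eqref{psi} and $|\delta|\ge e^{-m}$, this shows that $\sup_\Delta|\ell'|\ge Me^{-Cm}$.
By Lemma~\ref{flat}, $\ell'$ has at most $Cm$ zeros in $(0,T]$.
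\end{proof}

\begin{proof}[Proof of Theorem~\ref{sparse}]
Lemmas~\ref{upper} and~\ref{nocancel}, Corollary~\ref{coercive} and Step 3 of the proof of Lemma~\ref{flat} do not need Assumption~\ref{pos}.
They use only that $P_{ij}(t)>0$ for $t>0$, which follows from irreducibility.
Step 3 applies to any compact interval in $(0,\infty)$, and with Corollary~\ref{coercive} it bounds the number of stationary points there.
For real eigenvalues, the argument at infinity in the proof of Theorem~\ref{bounded} is unchanged and gives the bound on $[\varepsilon,\infty)$.

To exclude universality, we first show that $\ell'\ge-CM$ on $(0,\infty)$.
For $A>\max_i|q_{ii}|$, the entries of $e^{At}P(t)=e^{t(Q+AI)}$ are non-decreasing.
Hence $f'/(1+f)\ge-A$ for all $f\in K$.
In \eqref{split}, the first sum and the sites of sufficiently small norm contribute $O(M)$, uniformly on $(0,\infty)$.
There are $O(M)$ other sites, and each contributes at least $-C$.
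This proves the claim.

By the claim and Corollary~\ref{coercive}, there is $\varepsilon\in(0,1)$ such that every non-constant $\ell$ satisfies
\begin{equation}\label{drop}
\ell(t)-\ell(t')<\osc_{[1,2]}\ell\qquad\text{whenever } 0<t<t'\le\varepsilon\ \text{ or }\ T_1\le t<t' .
\end{equation}
Let $n$ bound the number of stationary points in $[\varepsilon/4,T_1]$.

Choose $\varphi\in\mathcal C_+$ as follows.
On $[0,2]$ it takes values between $1$ and $2$, and it has $n+2$ successive increments of alternating sign within the time interval $[1,2]$.
It then goes linearly to $\varphi(5/2)=3$, to $\varphi(7/2)=0$ and to $\varphi(4)=3/2$, and is constant afterwards.

Suppose that $c_2L(c_3t)-c_1$ is sufficiently close to $\varphi$.
Then $L$ has at least $n+1$ stationary points in $[c_3,2c_3]$.
It also attains its global maximum at some $t\in(2c_3,3c_3)$ and its global minimum at some $t'\in(3c_3,4c_3)$.
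Thus $\ell(t)-\ell(t')\ge\osc_{[1,2]}\ell$, and \eqref{drop} forces $4c_3>\varepsilon$ and $2c_3<T_1$.
So $[c_3,2c_3]\subset[\varepsilon/4,T_1]$, which contradicts the choice of $n$.
Hence $\varphi$ is not in the closure of $\mathcal F(Q)$.
\end{proof}

\end{document}
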